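# Optimized Perturbations for Adversarial Contextual Bandits: $\sqrt T$ Regret from an Offline Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobsen, Baudry, Ito and Cesa-Bianchi (2026) showed that an unconstrained linear bandit problem can be passed to a full-information subroutine without worsening the dependence on the horizon. On constrained action sets, the analogous reduction needs forced exploration. This is the source of the $T^{2/3}$ barrier for oracle-efficient contextual bandits with adversarial losses, which dates from 2016. We remove the barrier. For $K$ arms, a finite policy class $\Pi$, i.i.d. contexts that the learner can sample, and adaptively chosen losses, we obtain regret $\mathcal O\big(\log(KT)\sqrt{KT\log(|\Pi|/\delta)}\big)$ with probability $1-\delta$. This is optimal up to logarithmic factors. The algorithm runs in polynomial time and accesses $\Pi$ only through an offline optimization oracle. It follows a perturbed leader whose noise scales solve a convex program. The method also gives $\sqrt T$ rates for smoothed adversarial contexts and for linear bandits on arbitrary compact action sets.

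## 1 Introduction

In a contextual bandit problem, a learner sees a context $x_t\in\mathcal X$, chooses an action $a_t\in\mathcal A$, and observes only the loss $\langle\ell_t,a_t\rangle$. It competes with a class $\Pi$ of policies $\pi:\mathcal X\to\mathcal A$ through the regret
$$R_T(\pi)=\sum_{t=1}^T\langle \ell_t,a_t-\pi(x_t)\rangle .$$
With $K$ arms, Exp4 has expected regret $\mathcal O(\sqrt{KT\log|\Pi|})$ (Auer et al., 2002), but it keeps a weight for every policy. For large classes, the usual goal is a reduction to offline optimization. An *oracle* takes a list of pairs $(x,c)$, each a context and a real cost vector, and returns a policy minimizing $\sum_{(x,c)}\langle c,\pi(x)\rangle$. A learner is *oracle-efficient* if it runs in polynomial time when oracle calls and policy evaluations have unit cost.

Our starting point is the reduction of Jacobsen et al. (2026). When every point of $\mathbb R^d$ is an action, the matrix that scales the exploration can be chosen freely. They choose it so that the loss estimates are bounded, and then any full-information learner, for any comparator class, can serve as a black box.

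Constraints remove this freedom. With $K$ arms, uniform exploration at rate $\gamma$ costs $\gamma T$ and leaves estimates of variance $K/\gamma$. A subroutine that pays for this worst-case variance leads to the bound $\gamma T+\sqrt{KT\log|\Pi|/\gamma}$, whose minimum has order $T^{2/3}$.

We use the fact that the *costs given to the oracle* are unconstrained even when the actions are not. We place the free matrices there and optimize them in every round.

**Setting.** One model covers both multi-armed and linear bandits. Let $\mathcal W$ be a subset of the unit ball of $\mathbb R^d$, and let
$$\mathcal A=\{e_k\otimes w:\ k\in[K],\ w\in\mathcal W\}\subset(\mathbb R^d)^K .$$
The action $e_k\otimes w$ has $w$ in block $k$ and zeros elsewhere. The case $d=1$, $\mathcal W=\{1\}$ is the $K$-armed bandit. The case $K=1$ is bandit linear optimization on $\mathcal W$.

The learner knows a finitely supported distribution $\nu$ on $\mathcal W$ with $\mathbb E_\nu[ww^\top]\succeq I_d/\kappa$. Taking traces shows that $\kappa\ge d$. For the $K$-armed bandit, $\kappa=1$. For any compact spanning set $\mathcal W$, a linear change of coordinates gives $\kappa=d$ (Kiefer & Wolfowitz, 1960). An approximate barycentric spanner, computable by linear optimization over $\mathcal W$, gives $\kappa=4d^2$ (Awerbuch & Kleinberg, 2004).

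The learner can draw unlabeled contexts from a distribution $\mu$. Given the past, $x_t$ has density at most $1/\sigma$ with respect to $\mu$, for a known $\sigma\in(0,1]$. Thus $\sigma=1$ means that contexts are i.i.d. from $\mu$. After seeing the past and $x_t$, the adversary chooses $\ell_t$ with $|\langle\ell_t,a\rangle|\le1$ for all $a\in\mathcal A$. No model relates losses to contexts. We assume $2\le|\Pi|<\infty$, and that the oracle breaks ties by an arbitrary deterministic measurable rule.

**Notation.** Block $k$ of $a\in(\mathbb R^d)^K$ is $a_k$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The history before $x_t$ is drawn is $\mathcal F_{t-1}$, and $\mathbb E_t$ is expectation given it. The letter $C$ denotes absolute constants, and $\Lambda=\log(eK\kappa T)$.

### 1.1 Related Works

When contexts and losses are jointly i.i.d., oracle-efficient algorithms attain the optimal rate up to logarithms (Dudík et al., 2011; Agarwal et al., 2014). Efficient $\sqrt T$ rates are also known when losses follow a regression model (Foster & Rakhlin, 2020) or are linear in known features (Liu et al., 2023).

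Lazaric & Munos (2009) studied random contexts with arbitrary adversarial losses. For bandit feedback with sampling access to $\mu$, Rakhlin & Sridharan (2016) gave an oracle-efficient algorithm with regret of order $T^{3/4}$. Syrgkanis et al. (2016) improved this to $\mathcal O((KT)^{2/3}(\log|\Pi|)^{1/3})$, and Banihashem et al. (2023) to $\mathcal O(T^{2/3}(K\log|\Pi|)^{1/3})$. The last is the best earlier bound that we know of. These works left open whether $\sqrt T$ is attainable. Without sampling access, Wu et al. (2024) obtain a $T^{4/5}$ rate.

For fully adversarial problems, Hazan & Koren (2016) show that black-box oracle access does not suffice for efficient learning. Smoothed adversaries avoid this obstacle under full information (Block et al., 2022; Haghtalab et al., 2022). For linear bandits without contexts, Wei (2026) obtains $\sqrt T$ regret on general action sets by following a perturbed leader.

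Our construction borrows several ideas.

- We view follow-the-perturbed-leader (Kalai & Vempala, 2005) through its convex potential (Abernethy et al., 2014).
- We place noise on artificial contexts, as in random playout (Rakhlin et al., 2012; Rakhlin & Sridharan, 2016).
- Noise with tail index two was used for multi-armed bandits by Honda et al. (2023).
- Agarwal et al. (2014) optimize a logarithmic barrier through the oracle. Our barrier acts on noise scales, and its optimality condition resembles the determinant maximization of Lewis (1979).
- Bounding the correlation between noise and a selected index by their mutual information follows Russo & Zou (2016).
- The high-probability bound uses implicit exploration (Kocák et al., 2014; Neu, 2015).

### 1.2 Contributions

**Near-optimal oracle-efficient regret.** For $K$ arms and i.i.d. contexts, Theorems 4.1 and 5.1 give an oracle-efficient learner with regret $\widetilde{\mathcal O}(\sqrt{KT\log(|\Pi|/\delta)})$. The bound holds with high probability, against adaptive losses and the best policy in hindsight.

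**Smoothed contexts and linear actions.** The same proof allows adaptively chosen context distributions at the price of a factor $\sigma^{-1/2}$. For linear bandits with $\kappa=d$, Theorem 3.1 gives expected regret $\widetilde{\mathcal O}(d^{5/4}\sqrt{T\log|\Pi|/\sigma})$.

**A reduction that does not pay the worst-case variance.** The optimized noise makes the potential flat in the directions where the loss estimates have large variance. We prove this from the fact that the leader carries at most $\log|\Pi|$ nats of information about the noise.

## 2 Perturbation-based approach

Fix $\lambda\in[(2KT)^{-1/2},1]$ and set
$$\alpha=\frac{\lambda}{d\kappa},\qquad \bar r=12\sqrt{\frac{\kappa}{d\lambda}},\qquad N=\lceil C_0K^2T^2\kappa^3\Lambda^3\rceil,\qquad \rho=\frac TN,$$
where $C_0$ is a sufficiently large absolute constant.

**The noise.** Let $\xi=r\theta$, where $\theta$ is uniform on the unit sphere of $\mathbb R^d$, and $r$ is independent with density proportional to $r^{-3}$ on $[1,\bar r]$. Put $V=\mathbb E r^2\le 3\log\bar r\le C\Lambda$. Direct integration gives
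$$\mathbb E\xi=0,\quad \mathbb E\|\xi\|\le2,\quad \mathbb E[\xi\xi^\top]=\frac VdI_d,\quad \mathbb P(r\ge u)\ge\frac{3}{4u^2}\ \text{ for }1\le u\le \frac{\bar r}2. \tag{1}$$

A *pool* is a tuple $X\in\mathcal X^N$, and an *item* is a pair $i=(j,k)\in[N]\times[K]$. We write $\pi_i=\pi(X_j)_k$. Each item receives an independent vector $Z_i$, which is a copy of $\xi$ with probability $\rho$ and is zero otherwise.

**The potential.** Let $L:\Pi\to\mathbb R$ be a cumulative loss, stored as a list of contexts and costs. For positive definite $d\times d$ matrices $S=(S_i)_i$, define
$$F_X(L,S)=\mathbb E_Z\max_{\pi\in\Pi}\Big\{\sum_i\langle S_iZ_i,\pi_i\rangle-L(\pi)\Big\},$$
$$\Phi_X(L)=\min_S\Big\{F_X(L,S)+\rho\lambda\sum_i\psi(S_i)\Big\},\qquad \psi(A)=\frac\alpha2\|A\|_F^2-\log|\det(\sqrt\alpha A)|. \tag{2}$$
The function $F_X$ is convex in $S$ and bounded below. On positive definite matrices, $\psi$ is nonnegative and strongly convex, and it diverges at the boundary. Hence the minimizer is unique, and from now on $S$ denotes it.

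Let $\pi^Z$ be the maximizing policy returned by the oracle for these scales. We call it the *leader*, and set
$$m_i=\mathbb E_Z[\pi^Z_i],\qquad \Sigma_i=\mathbb E_Z[\pi_i^Z(\pi_i^Z)^\top].$$
Finally, let $L^{x,k,y}(\pi)=L(\pi)+\langle y,\pi(x)_k\rangle$, and let $\nu_k$ be the law of $e_k\otimes w$ for $w\sim\nu$.

---

**Algorithm 1 (Optimized perturbed leader).** Input: $\lambda$ and $\beta\ge0$. Set $L_0=0$. For $t=1,\dots,T$:

1. Observe $x_t$. Draw $J$ uniformly from $[N]$, set $X_J=x_t$, and draw the other entries of $X$ independently from $\mu$.
2. Let $S_k,m_k,\Sigma_k$ be the quantities of item $(J,k)$ for $(L_{t-1},X)$. Find $\widehat S_k\succ0$ and a finitely supported distribution $\widehat p$ on $\mathcal A$, with block moments $\widehat m_k,\widehat\Sigma_k$, such that for all $k$,
$$\tfrac12S_k^{-2}\preceq\widehat S_k^{-2}\preceq2S_k^{-2},\qquad \max\{\|\widehat m_k-m_k\|,\|\widehat\Sigma_k-\Sigma_k\|\}\le\frac{\lambda}{2\kappa}. \tag{3}$$
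3. Let $\gamma_k$ be the smallest $\gamma\in\{d\lambda,2d\lambda,4d\lambda,\dots\}$ satisfying
$$d^2\lambda\operatorname{Tr}\Big(\widehat S_k^{-2}\big(\widehat\Sigma_k+\tfrac\gamma\kappa I_d\big)^{-1}\Big)\le\gamma. \tag{4}$$
4. Set $\Gamma_t=\sum_k\gamma_k$, $\;q=(\widehat p+\sum_k\gamma_k\nu_k)/(1+\Gamma_t)$, and $Q_k=\mathbb E_{a\sim q}[a_ka_k^\top]$.
5. Play $a_t=e_{k_t}\otimes w_t\sim q$ and update
$$y_t=\mathbb I\{\Gamma_t\le1\}\,\langle\ell_t,a_t\rangle\,(Q_{k_t}+\beta I_d)^{-1}w_t,\qquad L_t=L_{t-1}^{x_t,k_t,y_t}.$$

---

Section 5 shows how to carry out step 2 with the oracle.

**Properties.** The first property says that $S_i$ determines how much the potential curves at item $i$.

**Proposition 2.1.** *Fix $L$, $X$ and $i=(j,k)$. If $\|S_i^{-1}y\|\le\bar r/(4\sqrt d)$, then*
$$\Phi_X(L^{X_j,k,y})-\Phi_X(L)\le-\langle m_i,y\rangle+4d\lambda+12d^2\lambda\|S_i^{-1}y\|^2 .$$

The heavy tail of $\xi$ is what makes this bound valid for the rare, large values of an importance-weighted estimate. The second property compares the curvature with the leader's own exploration.

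**Proposition 2.2.** *There are numbers $\iota_i\ge0$, depending only on $(L,X)$, such that $\frac1N\sum_i\iota_i\le\frac{\log|\Pi|}{T}$ and, for every $i$ and $\gamma>0$,*
$$\sqrt{\operatorname{Tr}\Big(S_i^{-2}\big(\Sigma_i+\tfrac\gamma\kappa I_d\big)^{-1}\Big)}\le\frac2\lambda\sqrt{\frac{V\iota_i}{d}}+\frac1{\sqrt\gamma}\Big(\frac{\bar r\sqrt\kappa\,\iota_i}{\lambda}+\sqrt\lambda\Big).$$

The mechanism is easiest to see for $K$ arms, ignoring logarithms and truncation. Let $p_i$ be the probability that the leader uses item $i$, and let $h_i=\mathbb E[Z_i\pi_i^Z\mid Z_i\neq0]$. Optimality in (2) gives $S_ih_i\approx\lambda$. By Proposition 2.1, an estimate of variance $1/p_i$ then costs about
$$\frac{\lambda}{S_i^2p_i}\approx\frac1\lambda\cdot\frac{h_i^2}{p_i}.$$
An event of probability $p_i$ can have covariance $h_i$ with the noise only if it reveals about $h_i^2/p_i$ nats. The noise variables are independent, so their contributions to the information add up, and the total is at most $\log|\Pi|$. The inverse probability is therefore absorbed by the information bound.

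**Corollary 2.3.** *In every round of Algorithm 1,*
$$\mathbb E_t\Gamma_t\le8Kd\lambda+C\Lambda\,\frac{\kappa\sqrt d\,\log|\Pi|}{\sigma\lambda T}.$$

### 2.1 Passing from One Pool to the Next

The estimate $y_t$ depends on the current pool, while the next round uses a new one. We handle this with the averaged potential $\overline\Phi(L)=\mathbb E_{X\sim\mu^N}\Phi_X(L)$. Each item is rarely active, so $\Phi_X$ concentrates around $\overline\Phi$ uniformly over all possible updates.

**Proposition 2.4.** *We have $\overline\Phi(L)\ge-\min_\pi L(\pi)$ and $\overline\Phi(0)\le C\Lambda KdT\lambda$. In each round there is a random variable $\Delta_t\ge0$ with $\mathbb E_t\Delta_t\le3\lambda$ such that, for that round's pool $X$,*
$$\overline\Phi(L_t)-\overline\Phi(L_{t-1})\le\Phi_X(L_t)-\Phi_X(L_{t-1})+2\Delta_t .$$

The four statements of this section are proved in Appendix A.

## 3 Expected Regret Bounds

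Each round contributes $\mathcal O(\Gamma_t+\Delta_t)$ to the expected regret. Balancing this against the initial potential gives the following theorem, proved in Appendix B.

**Theorem 3.1.** *Run Algorithm 1 with $\beta=0$ and $\lambda=\min\Big\{1,\sqrt{\frac{\kappa\log|\Pi|}{\sigma\sqrt d\,KT}}\Big\}$. Then, for every fixed $\pi\in\Pi$,*
$$\mathbb E R_T(\pi)\le C\Lambda\,d^{3/4}\sqrt{\frac{\kappa KT\log|\Pi|}{\sigma}} .$$

**Remark 3.2.** The proof uses $|\Pi|$ only to bound the number of restrictions of $\Pi$ to $N$ contexts. For a $K$-armed class of Natarajan dimension $n$, this number is at most $(NK^2)^n$ (Natarajan, 1989). The theorem therefore holds for such classes, under the usual measurability conditions, with $n\log(NK^2)$ in place of $\log|\Pi|$.

**Comparison with existing work.** For $K$ arms and $\sigma=1$, the bound is $\mathcal O(\Lambda\sqrt{KT\log|\Pi|})$. This replaces the $T^{2/3}$ rate of Banihashem et al. (2023) by $\sqrt T$. For large $T$, the worst-case regret is $\Omega(\sqrt{KT\log|\Pi|/\log K})$ even with i.i.d. losses and unlimited computation (Agarwal et al., 2012). Oracle efficiency and adversarial losses together thus cost only logarithmic factors.

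For linear bandits we obtain $\sqrt T$ dependence, but we do not claim that the power of $d$ is optimal.

## 4 High-probability Bounds

Against adaptive losses, the best policy in hindsight is random, and Theorem 3.1 does not apply to it. For $K$ arms it suffices to take $\beta=\lambda$.

**Theorem 4.1.** *Consider the $K$-armed problem with $\ell_t\in[0,1]^K$, and let $\delta\in(0,1)$. Run Algorithm 1 with $\beta=\lambda=\min\Big\{1,\sqrt{\frac{\log(2|\Pi|/\delta)}{\sigma KT}}\Big\}$. With probability at least $1-\delta$,*
$$\max_{\pi\in\Pi}R_T(\pi)\le C\log(eKT)\sqrt{\frac{KT\log(2|\Pi|/\delta)}{\sigma}} .$$

The proof is in Appendix C. Nonnegative estimates can only lower $\overline\Phi$, so the loss plus the change in potential is at most one. Its positive part has a small conditional mean, which is enough for concentration.

## 5 Implementation with the Oracle

The program (2) has polynomially many variables, and one oracle call gives an unbiased subgradient.

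**Theorem 5.1.** *For any $\delta'\in(0,1/2)$, step 2 of Algorithm 1 can be carried out with failure probability at most $\delta'$ using $\operatorname{poly}(K,\kappa,T,\log(1/\delta'))$ oracle calls and arithmetic operations. In the $K$-armed case, an oracle that returns only the optimal value suffices.*

We work with real arithmetic, including standard random sampling and matrix decompositions. The proof is in Appendix D. The other steps take time polynomial in the same parameters and in the support size of $\nu$.

To account for failures, compare the implementation with a run in which every failed output is replaced by the exact quantities. That run satisfies (3), and the two runs coincide except with probability $T\delta'$. Taking $\delta'=T^{-2}/4$ adds at most $1$ to the bound in Theorem 3.1. Taking $\delta'=\delta/(4T)$ adds at most $\delta/4$ to the failure probability in Theorem 4.1. Both guarantees are therefore attained by oracle-efficient learners.

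## 6 Future Directions

The polynomial in Theorem 5.1 is large, whereas the $T^{2/3}$ algorithms use $\mathcal O(K)$ oracle calls per round. It would be useful to know how few calls suffice for $\sqrt T$ regret. We also draw polynomially many unlabeled contexts, and our proof does not allow these to be replaced by the contexts observed during play.

Proposition 2.2 controls an average over the pool. It does not cover a known context sequence presented in a worst-case order. A result for that setting would apply to arbitrary finite classes of comparator sequences, and would bring the reduction closer to the dynamic-regret guarantees of Jacobsen et al. (2026).

## A Properties of the Potential

Fix $L$, $X$ and an item $i=(j,k)$. Define
$$f(y)=\mathbb E\max_\pi\Big\{\langle y,\pi_i\rangle+\sum_{i'\ne i}\langle S_{i'}Z_{i'},\pi_{i'}\rangle-L(\pi)\Big\},\qquad H_i=\mathbb E[\pi_i^ZZ_i^\top\mid Z_i\ne0].$$
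The function $f$ is convex and $1$-Lipschitz.

**Lemma A.1.** *We have $H_i=\lambda(S_i^{-1}-\alpha S_i)$. Moreover,*
$$\mathbb Ef(S_i\xi)-f(0)\le d\lambda,\qquad \|S_i\|_F\le\sqrt{d/\alpha},\qquad \|S_i^{-1}\|\le3/\lambda .$$

*Proof.* Put $g(A)=\mathbb Ef(A\xi)$. With the other scales fixed, $F_X=(1-\rho)f(0)+\rho g(S_i)$. Hence $S_i$ minimizes $g+\lambda\psi$ over positive definite matrices. Since $\xi$ is rotation invariant, both $g(A)$ and $\psi(A)$ depend only on $AA^\top$. By polar decomposition, $S_i$ also minimizes $g+\lambda\psi$ over all invertible matrices.

For each value of the other noise variables, the maximum in the definition of $f$ is a polyhedral function of $y$. Outside a null set it is differentiable, and its gradient equals $\pi_i$ for every maximizer $\pi$. The vector $S_i\xi$ has a density. By dominated convergence, $g$ is therefore differentiable at $S_i$, with gradient $H_i$. The first-order condition is $H_i+\lambda(\alpha S_i-S_i^{-1})=0$.

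Jensen's inequality and the convexity of $g$ now give
$$0\le g(S_i)-g(0)\le\operatorname{Tr}(H_i^\top S_i)=\lambda\big(d-\alpha\|S_i\|_F^2\big).$$
This proves the first two inequalities. Finally, $\|H_i\|\le\mathbb E\|\xi\|\le2$, so $\|S_i^{-1}\|\le2/\lambda+\sqrt{\alpha d}\le3/\lambda$. ∎

### A.1 Proof of Proposition 2.1

Assume $y\neq0$, since otherwise the claim is trivial. Let $\phi(z)=f(z)+f(-z)-2f(0)$. This function is convex, even and nonnegative, and it is nondecreasing along rays from the origin. By Lemma A.1 and symmetry,
$$\mathbb E\phi(S_i\xi)\le2d\lambda .$$

Put $v=S_i^{-1}y/\|S_i^{-1}y\|$ and $u=\max\{1,2\sqrt d\,\|S_i^{-1}y\|\}$, so that $u\le\bar r/2$. We have $\mathbb E[\operatorname{sgn}(\langle v,\theta\rangle)\theta]=c_dv$, where $c_d=\mathbb E|\theta_1|\ge1/(2\sqrt d)$. For each fixed $r\ge u$, evenness and Jensen's inequality give
$$\mathbb E_\theta\,\phi(rS_i\theta)\ge\phi(rc_dS_iv)\ge\phi(y).$$
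Thus $\mathbb P(r\ge u)\phi(y)\le2d\lambda$. By (1),
$$\phi(y)\le3d\lambda u^2\le3d\lambda+12d^2\lambda\|S_i^{-1}y\|^2. \tag{5}$$

Next put $G(z)=\mathbb Ef(z+S_iZ_i)$. Keeping the old scales after the update shows that
$$\Phi_X(L^{X_j,k,y})-\Phi_X(L)\le G(-y)-G(0).$$
Evaluating the maximum at the old leader shows that $G(y)\ge G(0)+\langle m_i,y\rangle$. By convexity and the Lipschitz property, $f\le G\le f+2\rho\|S_i\|$. Therefore
$$G(-y)-G(0)+\langle m_i,y\rangle\le G(-y)+G(y)-2G(0)\le\phi(y)+4\rho\|S_i\| .$$
Lemma A.1 and $\lambda^{-2}\le2KT$ give
$$\frac{4\rho\|S_i\|}{\lambda}\le\frac{4Td\sqrt\kappa}{N\lambda^{3/2}}\le\frac{8KT^2\kappa^{3/2}}N\le1 .$$
Combining these bounds with (5) proves the claim. ∎

### A.2 Proof of Proposition 2.2

Let $P_i$ be the law of $(\pi_i^Z,Z_i)$ given $Z_i\ne0$. Let $P_i^0$ be the product of the *unconditional* law of $\pi_i^Z$ and the law of $\xi$. Define
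$$\iota_i=\operatorname{KL}(P_i\,\|\,P_i^0).$$

The mutual information $\mathsf I(Z_i;\pi_i^Z)$ is the average, over $Z_i$, of the divergence of the conditional law of $\pi_i^Z$ from its unconditional law. Discarding the nonnegative contribution of $Z_i=0$ gives $\mathsf I(Z_i;\pi_i^Z)\ge\rho\iota_i$.

Let $Y$ be the restriction of $\pi^Z$ to the pool. Data processing, independence of the $Z_i$, and the chain rule give
$$\rho\sum_i\iota_i\le\sum_i\mathsf I(Z_i;Y)\le\mathsf I(Z;Y)\le\log|\Pi| .$$
This is the first claim, because $\rho N=T$.

For the second claim, set $B=(\Sigma_i+\frac\gamma\kappa I_d)^{-1/2}$. Fix a matrix $M$ with $\|M\|_F=1$, and let $\varphi(v,z)=v^\top BMz$. On the support of $P_i^0$, which contains that of $P_i$, we have $|\varphi|\le\bar r\sqrt{\kappa/\gamma}$. By (1),
$$\mathbb E_{P_i^0}\varphi=0,\qquad \mathbb E_{P_i^0}\varphi^2=\frac Vd\operatorname{Tr}(M^\top B\Sigma_iBM)\le\frac Vd .$$

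Write $p,p_0$ for the densities of $P_i,P_i^0$ with respect to a common measure. We use
$$p-p_0=2\sqrt{p_0}\,(\sqrt p-\sqrt{p_0})+(\sqrt p-\sqrt{p_0})^2,\qquad \int(\sqrt p-\sqrt{p_0})^2\le\iota_i ,$$
where the inequality is the standard comparison of Hellinger distance and KL divergence. Cauchy–Schwarz gives
$$\operatorname{Tr}(M^\top BH_i)=\int\varphi\,(p-p_0)\le2\sqrt{V\iota_i/d}+\bar r\sqrt{\kappa/\gamma}\;\iota_i .$$
Maximizing over $M$ gives the same bound for $\|BH_i\|_F$.

By Lemma A.1, $S_i^{-1}=H_i/\lambda+\alpha S_i$ and
$$\alpha\|BS_i\|_F\le\sqrt{\kappa/\gamma}\,\sqrt{\alpha d}=\sqrt{\lambda/\gamma}.$$
The claim follows from the triangle inequality for $\|BS_i^{-1}\|_F$. ∎

### A.3 Proof of Corollary 2.3

Fix $k$ and write $\iota=\iota_{(J,k)}$. Suppose that $\gamma_k>d\lambda$. Then $\gamma=\gamma_k/2\ge d\lambda$ violates (4). By (3),
$$\widehat\Sigma_k+\tfrac\gamma\kappa I_d\succeq\tfrac12\big(\Sigma_k+\tfrac\gamma\kappa I_d\big),$$
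and hence
$$\gamma\le4d^2\lambda\operatorname{Tr}\Big(S_k^{-2}\big(\Sigma_k+\tfrac\gamma\kappa I_d\big)^{-1}\Big).$$
Take square roots, apply Proposition 2.2, and multiply by $\sqrt\gamma$. This gives
$$\gamma\le4\sqrt{dV\iota/\lambda}\,\sqrt\gamma+24\kappa\sqrt d\,\iota/\lambda+2d\lambda .$$
For $a,b\ge0$, the inequality $\gamma\le a\sqrt\gamma+b$ implies $\gamma\le a^2+2b$. Therefore
$$\gamma_k\le8d\lambda+(32dV+96\kappa\sqrt d)\,\iota/\lambda. \tag{6}$$
This also holds when $\gamma_k=d\lambda$.

Given $\mathcal F_{t-1}$, the pair $(X,J)$ has density at most $1/\sigma$ with respect to the product of $\mu^N$ and the uniform law on $[N]$. The array $(\iota_i)_i$ is a function of $(L_{t-1},X)$ alone. Thus
$$\mathbb E_t\sum_k\iota_{(J,k)}\le\frac1\sigma\,\mathbb E_{X\sim\mu^N}\frac1N\sum_i\iota_i\le\frac{\log|\Pi|}{\sigma T}.$$
Sum (6) over $k$, and use $V\le C\Lambda$ and $d\le\kappa$. ∎

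### A.4 Proof of Proposition 2.4

Two observations about the objective in (2) will be used.

1. Deleting an item's noise and penalty cannot increase the objective. This follows from Jensen's inequality and $\psi\ge0$.
2. Inserting an item with scale $\lambda I_d$ increases the objective by at most $\rho\lambda b$, where $b=2+\psi(\lambda I_d)\le Cd\Lambda$.

Deleting all items gives $\Phi_X(L)\ge-\min_\pi L(\pi)$. Inserting all items gives $\Phi_X(0)\le NK\rho\lambda b=KT\lambda b$. Averaging over $X$ proves the first two claims.

The same observations show that replacing one context changes $\Phi_X(L)$ by at most
$$c=K\rho\lambda b=KT\lambda b/N,$$
for every $L$. By the bounded-differences inequality, for fixed $L$ and $X'\sim\mu^N$, the variable $\Phi_{X'}(L)-\overline\Phi(L)$ is sub-Gaussian with variance proxy $Nc^2/4$.

When $\Gamma_t\le1$ we have $Q_k\succeq\frac{\lambda}{2\kappa}I_d$, and otherwise $y_t=0$. So $\|y_t\|\le2\kappa/\lambda$ in all cases. Define
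$$\Delta_t=\max_{k\in[K]}\ \sup_{\|y\|\le2\kappa/\lambda}\big|\Phi_X(L_{t-1}^{x_t,k,y})-\overline\Phi(L_{t-1}^{x_t,k,y})\big| .$$
Taking $y=y_t$ and $y=0$ gives the stated inequality between the increments.

To bound $\mathbb E_t\Delta_t$, condition also on $x_t$. Replace $X_J$ by an independent draw from $\mu$. The resulting pool has law $\mu^N$, and every potential value changes by at most $c$.

Both potentials are $1$-Lipschitz in $y$. A $\lambda$-net of the pairs $(k,y)$ can be chosen with at most $K(1+4\kappa/\lambda^2)^d$ elements, and the logarithm of this number is at most $Cd\Lambda$. The sub-Gaussian maximal inequality gives
$$\mathbb E_t\Delta_t\le2\lambda+c+Cc\sqrt{Nd\Lambda}\le2\lambda+C\lambda\,\frac{KT(d\Lambda)^{3/2}}{\sqrt N}\le3\lambda ,$$
provided $C_0$ is large enough. ∎

## B Proof of Theorem 3.1

Let $\mathbb E_q$ denote expectation over $a_t$, conditional on $\ell_t$ and on everything computed before $a_t$ is drawn.

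**Lemma B.1.** *Suppose that $\beta=0$ or $d=1$. On the event $\Gamma_t\le1$,*
$$\overline\Phi(L_t)-\overline\Phi(L_{t-1})\le-\langle m_{k_t},y_t\rangle+U_t+2\Delta_t,$$
*where $U_t\ge0$ and $\mathbb E_qU_t\le52\Gamma_t$.*

*Proof.* On this event, $Q_k\succeq\frac12(\widehat\Sigma_k+\frac{\gamma_k}\kappa I_d)$. By (3) and (4),
$$\operatorname{Tr}(S_k^{-2}Q_k^{-1})\le\frac{4\gamma_k}{d^2\lambda},\qquad \|Q_k^{-1}\|\le\frac{2\kappa}{\gamma_k}.$$
For every $w\in\mathcal W$, it follows that
$$\|S_k^{-1}Q_k^{-1}w\|^2\le\operatorname{Tr}(S_k^{-2}Q_k^{-1})\;w^\top Q_k^{-1}w\le\frac{8\kappa}{d^2\lambda}\le\frac{\bar r^2}{16d}.$$
Under either hypothesis of the lemma, $\|S_{k_t}^{-1}y_t\|\le\|S_{k_t}^{-1}Q_{k_t}^{-1}w_t\|$. Propositions 2.1 and 2.4 therefore give the claimed inequality with
$$U_t=4d\lambda+12d^2\lambda\|S_{k_t}^{-1}y_t\|^2 .$$
Finally,
$$\mathbb E_q\|S_{k_t}^{-1}y_t\|^2\le\sum_k\operatorname{Tr}(S_k^{-2}Q_k^{-1})\le\frac{4\Gamma_t}{d^2\lambda},$$
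and $d\lambda\le\Gamma_t$. Hence $\mathbb E_qU_t\le52\Gamma_t$. ∎

We now prove the theorem. If $\lambda=1$, its bound follows from $R_T(\pi)\le2T$, so assume $\lambda<1$. Define
$$D_t=\langle\ell_t,a_t\rangle+\overline\Phi(L_t)-\overline\Phi(L_{t-1}).$$
Summing over $t$ and using Proposition 2.4, we obtain for every $\pi$
$$\sum_t\langle\ell_t,a_t\rangle\le\overline\Phi(0)+L_T(\pi)+\sum_tD_t. \tag{7}$$

Suppose first that $\Gamma_t\le1$. Since $\beta=0$, the estimate is unbiased: $\mathbb E_q[e_{k_t}\otimes y_t]=\ell_t$. Replacing $\widehat p$ by $q$ changes the expected loss by at most $2\Gamma_t$. Also,
$$\|\ell_{t,k}\|^2\le\kappa\,\mathbb E_\nu\langle\ell_{t,k},w\rangle^2\le\kappa .$$
Together with (3), these facts give
$$\mathbb E_q\big[\langle\ell_t,a_t\rangle-\langle m_{k_t},y_t\rangle\big]\le2\Gamma_t+\sum_k\langle\ell_{t,k},\widehat m_k-m_k\rangle\le2\Gamma_t+K\lambda\le3\Gamma_t .$$
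By Lemma B.1, $\mathbb E_qD_t\le55\Gamma_t+2\Delta_t$.

If $\Gamma_t>1$, then $L_t=L_{t-1}$ and $D_t\le1$, so the same bound holds. Skipping this round's estimate biases $L_T(\pi)$ by at most $1\le\Gamma_t$.

Taking expectations in (7) and applying Corollary 2.3 gives
$$\mathbb ER_T(\pi)\le\overline\Phi(0)+\sum_t\mathbb E[56\Gamma_t+2\Delta_t]\le C\Lambda\Big(KdT\lambda+\frac{\kappa\sqrt d\,\log|\Pi|}{\sigma\lambda}\Big).$$
The chosen $\lambda$ makes the two terms equal, which proves the theorem. ∎

## C Proof of Theorem 4.1

Here $d=\kappa=1$, and $Q_k=q_k$ is the probability of playing arm $k$. We may again assume $\lambda<1$. Then
$$\log(2|\Pi|/\delta)=\sigma KT\lambda^2. \tag{8}$$
We bound the two random terms in (7).

**The learner's terms.** Since $y_t\ge0$, we have $L_t\ge L_{t-1}$ pointwise. Hence $\overline\Phi(L_t)\le\overline\Phi(L_{t-1})$ and $D_t\le1$.

By (3), $q_k\le m_k+\lambda/2+\gamma_k$. On the event $\Gamma_t\le1$, writing $k=k_t$, we therefore have
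$$\ell_{t,k}-m_ky_t=\ell_{t,k}\,\frac{q_k+\lambda-m_k}{q_k+\lambda}\le\frac{3\gamma_k}{q_k}.$$
Lemma B.1 now gives $(D_t)_+\le3\gamma_{k_t}/q_{k_t}+U_t+2\Delta_t$. On the event $\Gamma_t>1$, we have $(D_t)_+\le\Gamma_t$. By Corollary 2.3, Proposition 2.4 and (8),
$$\mathbb E_t(D_t)_+\le\mathbb E_t[55\Gamma_t+2\Delta_t]\le\epsilon:=C\Lambda K\lambda .$$
Since $e^u\le1+2u$ on $[0,1]$, it follows that $\mathbb E_te^{(D_t)_+}\le e^{2\epsilon}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_tD_t\le2\epsilon T+\log(2/\delta). \tag{9}$$

**The comparator's term.** Fix $\pi$. Put $k=\pi(x_t)$, viewed as an arm, and $u=\lambda\ell_{t,k}/q_k$. Then
$$\lambda\big(L_t(\pi)-L_{t-1}(\pi)\big)\le\mathbb I\{k_t=k\}\frac u{1+u}\le\mathbb I\{k_t=k\}\log(1+u).$$
Consequently,
$$\mathbb E_q\,e^{\lambda(L_t(\pi)-L_{t-1}(\pi))}\le1+q_ku\le e^{\lambda\ell_{t,k}} .$$
So $\exp\big(\lambda L_t(\pi)-\lambda\sum_{s\le t}\langle\ell_s,\pi(x_s)\rangle\big)$ is a supermartingale. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$,
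$$L_T(\pi)\le\sum_t\langle\ell_t,\pi(x_t)\rangle+\frac{\log(2|\Pi|/\delta)}\lambda\qquad\text{for all }\pi\in\Pi. \tag{10}$$

Insert (9) and (10) into (7). By (8) and Proposition 2.4, $\max_\pi R_T(\pi)\le C\Lambda KT\lambda$, which is the stated bound. ∎

## D Proof of Theorem 5.1

In this proof, "polynomial" means polynomial in $K$, $\kappa$ and $T$. Each of $d,N,\bar r,1/\lambda,1/\alpha,1/\rho$ is polynomially bounded.

**Computing the scales.** By Lemma A.1, the minimizer of (2) lies in
$$\mathcal B=\Big\{(A_i)_i:\ \tfrac\lambda3I_d\preceq A_i\preceq\sqrt{d/\alpha}\,I_d\Big\}.$$
This set has polynomial diameter $D$. Projection onto it amounts to clipping eigenvalues.

At $A\in\mathcal B$, draw $Z$ and ask the oracle for a policy $\pi$ maximizing $\sum_i\langle A_iZ_i,\pi_i\rangle-L(\pi)$. The array
$$\Big(\tfrac12(\pi_iZ_i^\top+Z_i\pi_i^\top)+\rho\lambda(\alpha A_i-A_i^{-1})\Big)_i$$
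is an unbiased subgradient of the objective. Its norm is at most $G_0=\sqrt{NK}\,(\bar r+4\sqrt d)$.

With $n$ steps, averaged projected stochastic subgradient descent has optimization error at most $CDG_0\sqrt{\log(4/\delta')/n}$, with probability at least $1-\delta'/2$ (Nemirovski et al., 2009). The objective is $\rho\lambda\alpha$-strongly convex, and $\|S_i^{-1}\|\le3/\lambda$. So for any inverse-polynomial $\varepsilon\le1/4$, polynomially many steps, times $\log(4/\delta')$, produce $\widehat S\in\mathcal B$ with
$$\|S_i^{-1}\widehat S_i-I_d\|\le\varepsilon\qquad\text{for all }i. \tag{11}$$
Put $M=S_i^{-1}\widehat S_i$. Then $\widehat S_i^{-1}=M^{-1}S_i^{-1}$, and the singular values of $M$ lie in $[1-\varepsilon,1+\varepsilon]$. This gives the first condition in (3).

**Estimating the moments.** The density of $\xi$ is proportional to $\|z\|^{-d-2}\,\mathbb I\{1\le\|z\|\le\bar r\}$. The shell $1+\varepsilon\le\|z\|\le(1-\varepsilon)\bar r$ has probability at least $1-C\varepsilon$. On this shell, the density of $M\xi$ is at least $(1-\varepsilon)^{d+2}(1+\varepsilon)^{-d}$ times that of $\xi$. Hence the laws of $\widehat S_i\xi=S_iM\xi$ and $S_i\xi$ are within total variation distance $Cd\varepsilon$.

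Summing over items, the laws of the oracle's output under $\widehat S$ and under $S$ are within distance $CNKd\varepsilon$. Choose $\varepsilon$ so that this is at most $\lambda/(8\kappa)$. The first and second block moments then differ by at most $\lambda/(4\kappa)$.

Let $\widehat p$ be the empirical distribution of the actions at $x_t$ of independent leaders drawn with scales $\widehat S$. Apply Hoeffding's inequality to each entry of each block moment. Polynomially many draws, times $\log(4/\delta')$, bring the sampling errors below $\lambda/(4\kappa)$ in norm, with probability at least $1-\delta'/2$. This proves (3).

**Value oracles.** The algorithm and its analysis use only the leader's actions on the pool. With $K$ arms, these can be recovered one context at a time. To test a partial assignment, add cost $1$ for every disagreement with it. The optimal value is unchanged exactly when some optimal policy extends the assignment. At most $NK+1$ value queries therefore return the lexicographically first optimal assignment on the pool, which is a valid tie-breaking rule. ∎
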